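# Limits of Parameter Free Outlier Identification under Pairwise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** ROMA, the parameter free algorithm of Menon and Kalyani for robust PCA, keeps a data point when its smallest angle with another point is below a threshold. Its guarantee that no outlier is kept needs only that each outlier is uniform on the sphere and independent of each other point. We determine how many inliers any algorithm with such a guarantee needs. Take $N$ points in $\mathbb R^n$, an inlier subspace of dimension $r$, and $\rho=(r-1)/(n-1)$. For $\rho<1/2$ we show that a) if the guarantee must hold for arbitrary inliers, about $N^{2\rho}$ inliers are needed, and ROMA with an exactly calibrated threshold is optimal up to a constant factor, and b) if it must hold only for inliers uniform on a subspace, the number is $N^{\rho/(1-\rho)}$ up to logarithmic factors, and a new parameter free algorithm attains it. For $\rho>1/2$, no such algorithm works at any fixed outlier fraction. The lower bounds hold in every dimension and without limits on computation.

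## I. Introduction

Principal component analysis fits a low dimensional subspace to data, and a few corrupted points can ruin the fit. In the outlier model of robust PCA, each point is either an inlier, which lies in an unknown subspace, or an outlier [5]. If the outliers are removed first, ordinary PCA can be applied to the remaining points.

Menon and Kalyani [1] proposed a removal rule, ROMA, that needs neither the dimension of the subspace nor the number of outliers. With probability at least $1-\alpha$ it keeps no outlier, whatever the values of these parameters. It may, however, discard inliers, and it discards more of them as $r/n$ grows. This paper asks how much of that loss a better algorithm could avoid.

### A. Related work

Heckel and Bölcskei [3] threshold the largest inner product of each point and prove exact identification when $r/n\le 1/(6\log N)$. Coherence Pursuit [4] uses a norm of all the inner products of a point. The threshold in [1] comes from the limit law of the smallest angle [9]. The sequel [2] obtains a less conservative threshold from a union bound, which uses only the law of each single angle. The necessary condition for exact recovery in [1] concerns ROMA alone.

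Known limits for general algorithms address other settings. Hardt and Moitra [6] give conditional computational hardness for worst case data, and Maunu and Lerman [7] study adversarial outliers. Jia and Vijayaraghavan [8] construct an instance that matches many moments of a null distribution and is nevertheless easy to solve.

Our method is closest to work on limited independence. Existence of a law with given marginals is dual to an inequality for nonnegative functions [12], and Benjamini, Gurel-Gurevich and Peled [10] use this for $k$-wise independent bits. O'Donnell and Zhao [11] use it to turn an almost $k$-wise uniform law into an exactly $k$-wise uniform one by mixing in a small correction. We follow that scheme. Our dual functions are arbitrary functions of angles, whose $L^1$ and $L^2$ norms are not comparable, so we control them through a square function [13].

### B. Motivation and proposed approach

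A guarantee proved from the laws of single angles holds for every data distribution with those laws. To limit all such guarantees at once, we construct a distribution with three properties. The outliers are i.i.d. uniform. Each outlier is independent of each inlier. Yet, with probability close to one, one outlier lies in the inlier subspace and is indistinguishable from the inliers. An algorithm that rejects this point must also reject true inliers.

The contributions are as follows.

i. We construct this distribution, with error bounds that are uniform in the dimension (Theorems 1 and 2).

ii. We show that ROMA is optimal up to a constant factor among algorithms that share its guarantee (Corollary 1a).

iii. We show that using the inlier model lowers the exponent from $2\rho$ to exactly $\rho/(1-\rho)$ (Corollary 1b and Theorem 3). At $\rho=1/4$ this means $N^{1/3}$ inliers in place of $N^{1/2}$.

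iv. We show that neither kind of algorithm can pass $\rho=1/2$, even when 99% of the points are inliers (Corollary 1c).

The lower bounds do not apply to algorithms whose guarantee requires the outliers to be jointly independent of the inliers.

## II. Problem setup and notations

The data are unit vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb S^{n-1}$. The indices are divided into inliers $\mathcal I$ and outliers $\mathcal O$. We write $N_{\mathcal I}=|\mathcal I|$ and $\gamma=|\mathcal O|/N$. An algorithm is any map, possibly randomized, from the data to a set $\hat{\mathcal I}$.

**Assumption 1.** For every $i\in\mathcal O$, the point $\mathbf x_i$ is uniform on $\mathbb S^{n-1}$, and for every $j\ne i$ the two points $\mathbf x_i,\mathbf x_j$ are independent.

**Assumption 2.** There is a uniformly random subspace $\mathcal U$ of some dimension $r\in\{2,\dots,n-1\}$. Given $\mathcal U$, the inliers are i.i.d. uniform on $\mathcal U\cap\mathbb S^{n-1}$.

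Let $\mathcal P_1$ be the class of laws that satisfy Assumption 1, and $\mathcal P_2$ the class that satisfy both assumptions. The set $\mathcal I$ is arbitrary. If it is random, the assumptions are required conditionally on it.

The *independent model* is the usual model for this problem. In it, $\mathcal I$ is a uniformly random set of size $N_{\mathcal I}$, Assumption 2 holds, and the outliers are i.i.d. uniform and independent of everything else.

**Definition 1** (after [1]). An algorithm has the outlier identification property OIP($\alpha$) on a class if $\mathbb P(\hat{\mathcal I}\subseteq\mathcal I)\ge1-\alpha$ under every law in the class. It has the exact recovery property ERP($\alpha$) under a law if $\mathbb P(\hat{\mathcal I}=\mathcal I)\ge1-\alpha$.

**Definition 2.** The recall of an algorithm is $\mathrm{Rec}=\mathbb E|\hat{\mathcal I}\cap\mathcal I|/N_{\mathcal I}$, computed in the independent model.

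ERP($\beta$) in the independent model implies $\mathrm{Rec}\ge1-\beta$. Keeping every point with probability $\alpha$, and none otherwise, gives OIP($\alpha$) and recall $\alpha$. So a recall of $\alpha$ is trivial.

**Other notations.** The acute angle is $\phi(\mathbf x,\mathbf y)=\cos^{-1}|\mathbf x^T\mathbf y|$, and $\phi_{ij}=\phi(\mathbf x_i,\mathbf x_j)$. For two independent uniform points of $\mathbb S^{d-1}$ its distribution function is
$$F_d(\phi)=c_d\int_0^\phi\sin^{d-2}\theta\,d\theta,\qquad c_d=\frac{2\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
The constant $c_d$ increases with $d$, and $F_d(\phi)$ is nonincreasing in $d$. Put
$$\rho=\frac{r-1}{n-1},\qquad L(\phi)=\frac{dF_r}{dF_n}=\frac{c_r}{c_n}\sin^{-(n-r)}\phi,\qquad G(u)=F_r(F_n^{-1}(u)).$$
Since $L$ decreases, $G$ is concave, and so $G(cu)\ge cG(u)$ for $0\le c\le1$. The results are stated in terms of
$$\kappa_1=N_{\mathcal I}\,G\Big(\frac1{N^2}\Big),\qquad \kappa_2=N_{\mathcal I}\,G\Big(\frac1{NN_{\mathcal I}}\Big).$$
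The uniform law on $\mathbb S^{n-1}$ is $\sigma$. Norms of functions on the sphere refer to $\sigma$, and norms of functions of an angle refer to $F_n$. The level $\alpha\in(0,1)$ is fixed. In limits, $n$ and $r$ may vary with the sample size.

## III. Algorithm and features

### A. Basic principle and description

By ROMA we mean the rule that keeps $i$ when
$$\min_{j\ne i}\phi_{ij}\le\zeta_0,\qquad \zeta_0=F_n^{-1}\Big(\frac{\alpha}{2N^2}\Big).$$
Apart from the constant multiplying $N^{-2}$, the threshold of [1] is obtained from this one by replacing $\sin\theta$ with $\theta$ in $F_n$. A union bound shows that ROMA has OIP($\alpha$) on $\mathcal P_1$.

Given $\mathcal U$ and one inlier, its angles to the other inliers are i.i.d. with law $F_r$. So for $N_{\mathcal I}\ge2$, ROMA has
$$\mathrm{Rec}\ge1-(1-F_r(\zeta_0))^{N_{\mathcal I}-1}\ge1-e^{-\alpha\kappa_1/4}.\tag{1}$$

ROMA guards against about $N^2$ pairs. If we start from the points it keeps and follow small angles outwards, the first mistake must use a pair of one inlier and one outlier. There are at most $NN_{\mathcal I}$ such pairs, so a larger threshold is safe. Algorithm 1 does this, with an upper confidence bound in place of the unknown $N_{\mathcal I}$.

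**Algorithm 1: Linked ROMA**

1. Let $m_0$ be the number of pairs with $\phi_{ij}\le\zeta_0$, and call their endpoints seeds. If $m_0=0$, output the empty set. Put $\phi_*=\min_{i<j}\phi_{ij}$.
2. Call $(k,d)\in\{2,\dots,N\}\times\{2,\dots,n-1\}$ feasible if
$$\binom k2F_d(\phi_*)\ge\frac\alpha4\quad\text{and}\quad\binom k2F_d(\zeta_0)\le2m_0+\frac{16}\alpha.\tag{2}$$
Let $\hat K$ be the largest $k$ in a feasible pair, or $N$ if there is none.
3. Join $i$ and $j$ when $F_n(\phi_{ij})\le\alpha/(4N\hat K)$.
4. Output the union of the connected components that contain a seed.

Growing clusters from reliable points is familiar from DBSCAN [16]. Maximizing over a confidence set for a nuisance parameter is the device of Berger and Boos [15].

### B. Feature: parameter free

The only inputs are the data and the level $\alpha$. Step 2 uses only angles below $\zeta_0$, which with high probability involve no outlier. It therefore needs nothing about the outliers beyond Assumption 1.

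### C. Feature: simplicity

Computing the angles takes $O(N^2n)$ operations, as in ROMA. The remaining work is $O(n)$ evaluations of the functions $F_d$ or their inverses, and one graph search.

## IV. Theoretical analysis

We first construct the example, then deduce the limits for all algorithms, and then analyze Algorithm 1. Two lemmas on angles are used throughout. Both are proved in Appendix A.

**Lemma 1.** Let $\omega(u)=\sqrt{2\pi(1+\log(1/u))}$. For $0<\phi\le\pi/2$ and $0<u\le1$:

a) $F_d(\phi)\le\sin^{d-1}\phi\le F_d(\phi)\,\omega(F_d(\phi))$ for all $d\ge2$.

b) $u^\rho/\omega(u)\le G(u)\le\omega(u)u^\rho$.

c) If $r\le d\le n$ and $a_d=c_d/c_r$, then $\rho\, a_d\sin^{d-r}\phi\le F_d(\phi)/F_r(\phi)\le a_d\sin^{d-r}\phi$.

Thus, up to factors $O(\sqrt{\log N})$, we have $\kappa_1\approx N_{\mathcal I}N^{-2\rho}$ and $\kappa_2\approx N_{\mathcal I}^{1-\rho}N^{-\rho}$.

**Lemma 2.**

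a) Under $F_r$, the probability that $L>\lambda$ is at most $\lambda^{-\rho/(1-\rho)}$ for $\lambda\ge1$.

b) If $\rho<1/2$ and $0<F_r(\zeta)\le1/7$, then
$$\int_\zeta^{\pi/2}L^2\,dF_n\le\frac3{1-2\rho}\,\frac{F_r(\zeta)^2}{F_n(\zeta)}.$$

### A. Can an outlier pass for an inlier?

Fix integers $1\le K\le J$ and $M\ge1$. Draw $\mathcal U$ uniformly, and independently draw a uniform $K$-subset $\mathcal T$ of $\{1,\dots,J\}$. Given these, draw independent inliers $\mathbf z_1,\dots,\mathbf z_J$. The point $\mathbf z_j$ is uniform on $\mathcal U\cap\mathbb S^{n-1}$ if $j\in\mathcal T$, and uniform on $\mathbb S^{n-1}$ otherwise. For $J=K$ this is Assumption 2. For $J>K$ some inliers are pure noise, which $\mathcal P_1$ allows.

Write $\mathbf Z=(\mathcal U,\mathcal T,\mathbf z_1,\dots,\mathbf z_J)$, and let $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_M)$ denote the outliers. The pair $(\mathbf Z,\mathbf Y)$ takes values in a compact product space $\Omega$. We use two laws on $\Omega$.

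- Under $\mathbb Q$, the outliers are i.i.d. uniform and independent of $\mathbf Z$.
- Under $\mathbb Q^*$, we draw from $\mathbb Q$ and replace one uniformly chosen outlier by a fresh uniform point of $\mathcal U\cap\mathbb S^{n-1}$. We call this point the *impostor*.

Because $\mathcal U$ is uniform, $\mathbf Y$ has the same law under $\mathbb Q^*$ as under $\mathbb Q$. So does $\mathbf Z$.

**Definition 3.** A law on $\Omega$ is *admissible* if $\mathbf Z$, $\mathbf Y$ and each pair $(\mathbf y_i,\mathbf z_j)$ have the same laws as under $\mathbb Q$. Let $\Delta(K,J,M)$ be the infimum of the total variation distances from $\mathbb Q^*$ to admissible laws.

An admissible law belongs to $\mathcal P_1$, and to $\mathcal P_2$ when $J=K$.

**Theorem 1.** If $\rho<1/2$, then
$$\Delta(K,J,M)\le\frac{220}{\sqrt{1-2\rho}}\;K\,G\Big(\frac1{JM}\Big).$$

The proof has three steps, stated as lemmas. In this subsection $\mathbb E$ refers to $\mathbb Q$. For a continuous function $\psi$ on $[0,\pi/2]$ with $\int\psi\,dF_n=0$, put
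$$\psi_{ij}=\psi(\phi(\mathbf y_i,\mathbf z_j)),\qquad W=\sum_{i,j}\psi_{ij}.$$
Call $\psi$ a *certificate* if there are continuous, nonnegative, orthogonally invariant functions $A$ and $B$ with $\mathbb EA(\mathbf Z)=\mathbb EB(\mathbf Y)=1$ and
$$A(\mathbf Z)+B(\mathbf Y)-1+W\ge0\quad\text{on }\Omega.\tag{3}$$
The left side of (3) has mean one. By the triangle inequality, every certificate has $\mathbb E|W|\le4$.

**Lemma 3.** Let $p=F_r(\zeta)$. If every certificate satisfies $K\big|\int_\zeta^{\pi/2}\psi\,dF_r\big|\le\delta$, then $\Delta\le2Kp+\delta$.

*Proof.* Let $\mathbb Q^*_\zeta$ be the restriction of $\mathbb Q^*$ to the event that the impostor makes an angle greater than $\zeta$ with every $\mathbf z_j$, $j\in\mathcal T$. Its mass is $(1-p)^K$.

Let $\mathcal V$ be the span of the continuous functions that depend only on $\mathbf Z$, only on $\mathbf Y$, or only on one pair $(\mathbf y_i,\mathbf z_j)$. We claim that
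$$\int f\,d\mathbb Q^*_\zeta\le(1+Kp+\delta)\,\mathbb Ef\qquad\text{for all nonnegative }f\in\mathcal V.\tag{4}$$
After adding an arbitrarily small constant and rescaling, we may assume $\mathbb Ef=1$.

Both measures are invariant under simultaneous orthogonal maps, sign changes of single points, permutations of the outliers, and permutations of the inliers (acting also on $\mathcal T$). We may therefore average $f$ over these symmetries. It then has the form $A_0(\mathbf Z)+B_0(\mathbf Y)+W$ for a single function $\psi$, which we center by moving a constant into $A_0$.

Every point is marginally uniform, so $W$ integrates to zero over $\mathbf Z$ and also over $\mathbf Y$. Let $A$ be the integral of $f$ over $\mathbf Y$, and $B$ its integral over $\mathbf Z$. Then $f=A+B-1+W$, and $\psi$ is a certificate.

Since $\mathbb Q^*_\zeta\le\mathbb Q^*$, each of $A$ and $B$ has integral at most one against $\mathbb Q^*_\zeta$. A term of $W$ integrates to zero unless it pairs the impostor with some $j\in\mathcal T$. The $K$ angles of these pairs are i.i.d. with law $F_r$ under $\mathbb Q^*$. Hence
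$$\int f\,d\mathbb Q^*_\zeta\le2-(1-p)^K+K(1-p)^{K-1}\int_\zeta^{\pi/2}\psi\,dF_r\le1+Kp+\delta,$$
which proves (4).

Put $\epsilon=(1+Kp+\delta)^{-1}$. By (4), the functional $f\mapsto\mathbb Ef-\epsilon\int f\,d\mathbb Q^*_\zeta$ is positive on $\mathcal V$. By the Riesz extension and representation theorems, a positive functional on a subspace of $C(\Omega)$ that contains the constants is integration against a positive measure $\nu$. The law $\nu+\epsilon\mathbb Q^*_\zeta$ agrees with $\mathbb Q$ on $\mathcal V$, so it is admissible. Both it and $\mathbb Q^*$ dominate $\epsilon\mathbb Q^*_\zeta$, whose mass is at least $1-2Kp-\delta$. ∎

We next use two standard facts. Let $\varepsilon_i$ be independent random signs. For independent integrable $\xi_i$, symmetrization [13], [18] gives $\mathbb E|\sum(\xi_i-\mathbb E\xi_i)|\le2\mathbb E|\sum\varepsilon_i\xi_i|$. If the $\xi_i$ are centered, it also gives $\mathbb E|\sum\varepsilon_i\xi_i|\le2\mathbb E|\sum\xi_i|$. Khintchine's inequality [14] states that $(\sum a_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\varepsilon_ia_i|$. For independent centered $\xi_i$ these give
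$$\mathbb E\Big(\sum\xi_i^2\Big)^{1/2}\le2\sqrt2\;\mathbb E\Big|\sum\xi_i\Big|.\tag{5}$$
Applying Khintchine's inequality twice, with Minkowski's inequality in between, gives $(\sum a_{ij}^2)^{1/2}\le2\mathbb E|\sum\varepsilon_i\varepsilon'_ja_{ij}|$ for an independent second set of signs $\varepsilon_j'$.

**Lemma 4.** For every continuous $\psi$ with $\int\psi\,dF_n=0$,
$$\mathbb E\Big(\sum_{i,j}\psi_{ij}^2\Big)^{1/2}\le19\,\mathbb E|W|.$$

*Proof.* Condition on $(\mathcal U,\mathcal T)$, so that all the points are independent. Let $\bar\psi(\mathbf y)$ be the average of $\psi(\phi(\mathbf y,\cdot))$ over $\mathcal U\cap\mathbb S^{n-1}$. It has mean zero under $\sigma$. Put
$$\xi_{ij}=\psi_{ij}-1_{j\in\mathcal T}\,\bar\psi(\mathbf y_i),\qquad W_1=K\sum_i\bar\psi(\mathbf y_i).$$
As $W_1$ is the conditional mean of $W$ given $\mathbf Y$, we have $\mathbb E|W_1|\le\mathbb E|W|$.

Each $\xi_{ij}$ is centered given $\mathbf y_i$, and also given $\mathbf z_j$. Symmetrize the rows with the inliers fixed, and then the columns with the outliers fixed. This gives
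$$\mathbb E\Big(\sum\xi_{ij}^2\Big)^{1/2}\le2\,\mathbb E\Big|\sum\varepsilon_i\varepsilon_j'\xi_{ij}\Big|\le8\,\mathbb E|W-W_1|\le16\,\mathbb E|W|.$$
By (5), $\mathbb E(K\sum_i\bar\psi(\mathbf y_i)^2)^{1/2}\le2\sqrt2\,\mathbb E|W_1|/\sqrt K\le3\mathbb E|W|$. Adding the two bounds proves the lemma. ∎

**Lemma 5.** Let $w$ be a bounded function with $|w|\le\bar w$, where $\bar w$ is nonincreasing in the angle. Put $D=JM$. Every certificate satisfies
$$\int|\psi w|\,dF_n\le\frac{76R}D,\qquad\text{where}\quad R^2=\|w\|_\infty^2+D\|w\|_2^2+K\int\bar w^2\,dF_r.$$

*Proof.* Let $w_{ij}=w(\phi(\mathbf y_i,\mathbf z_j))$ and $\Sigma=\sum w_{ij}^2$. We first show that
$$\mathbb E[\Sigma\mid\mathcal U,\mathcal T,\mathbf y_i,\mathbf z_j]\le R^2.$$
The term $(i,j)$ is at most $\|w\|_\infty^2$. Any other term $(i',j')$ with $i'\ne i$ or $j'\notin\mathcal T$ contains an independent uniform point, so its conditional mean is $\|w\|_2^2$.

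In the remaining terms, of which there are at most $K$, we have $i'=i$ and $\mathbf z_{j'}$ is uniform in $\mathcal U$. The projection of $\mathbf y_i$ onto $\mathcal U$ has norm at most one, so the angle stochastically dominates the law $F_r$. Each such term has conditional mean at most $\int\bar w^2dF_r$.

Now apply Lemma 4, the Cauchy–Schwarz inequality, and the conditional Jensen inequality for $x^{-1/2}$. With terms having $w_{ij}=0$ read as zero,
$$76\ge\mathbb E\Big(\sum\psi_{ij}^2\Big)^{1/2}\ge\sum_{i,j}\mathbb E\frac{|\psi_{ij}w_{ij}|}{\sqrt\Sigma}\ge\frac DR\int|\psi w|\,dF_n.\qquad∎$$

*Proof of Theorem 1.* Let $\zeta=F_n^{-1}(1/D)$ and $p=F_r(\zeta)=G(1/D)$. We may assume $Kp<1/220$, since $\Delta\le1$. As $L$ decreases, $\Lambda:=L(\zeta)\le pD$.

Take $w=L\,1_{\phi>\zeta}$ and $\bar w=\min(L,\Lambda)$. With $C_1=3/(1-2\rho)$, Lemma 2b gives $\|w\|_2^2\le C_1p^2D$. Also
$$\int\bar w^2dF_r\le\Lambda^2p+\Lambda\|w\|_2^2\le(1+C_1)p^3D^2.$$
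Thus $R^2\le(1+C_1)(1+Kp)p^2D^2\le8p^2D^2/(1-2\rho)$. By Lemma 5, the hypothesis of Lemma 3 holds with $\delta=76\sqrt8\,Kp/\sqrt{1-2\rho}$. Finally, $2+76\sqrt8<220$. ∎

### B. What happens above half the dimension?

For $\rho>1/2$, the impostor can be hidden even when the inliers outnumber the outliers.

**Theorem 2.** Fix $\rho_0>1/2$ and $C<\infty$. If $M\to\infty$ with $\rho\ge\rho_0$ and $K\le CM$, then $\Delta(K,K,M)\to0$.

The proof is in Appendix B. Lemma 5 alone gives a term of order $\sqrt{K/M}$, which need not be small. We remove it by smoothing when $n$ is bounded, and by rotating the inliers against the outliers when $n$ is large.

### C. Limits for every algorithm

**Corollary 1.** Let $N_{\mathcal I}\ge2$. In parts a and b assume $\rho<1/2$ and $N_{\mathcal I}\le N/2$.

a) Every algorithm with OIP($\alpha$) on $\mathcal P_1$ has $\mathrm{Rec}\le\alpha+1100\,\kappa_1/\sqrt{1-2\rho}$.

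b) Every algorithm with OIP($\alpha$) on $\mathcal P_2$ has $\mathrm{Rec}\le\alpha+880\,\kappa_2/\sqrt{1-2\rho}$.

c) Fix $\rho_0>1/2$ and $\gamma_0>0$. If $N\to\infty$ with $\rho\ge\rho_0$ and $\gamma\ge\gamma_0$, every algorithm with OIP($\alpha$) on $\mathcal P_2$ has $\mathrm{Rec}\le\alpha+o(1)$.

These bounds hold even if the algorithm is told $r$ and $\mathcal U$.

*Proof.* Take $K=N_{\mathcal I}-1$ and $J+M=N$, and present the points in uniformly random order. Under $\mathbb Q^*$, the data and $\mathcal U$ have exactly their law in the independent model with $N_{\mathcal I}$ inliers. Given the data and $\mathcal U$, the impostor is uniform among the $N_{\mathcal I}$ points in $\mathcal U$. So it is kept with probability $\mathrm{Rec}$.

Under any admissible law, some $\mathbf y_i$ is kept with probability at most $\alpha$. Therefore
$$\mathrm{Rec}\le\alpha+\Delta(K,J,M).$$
For part a, take $M=\lfloor N/2\rfloor$, so that $JM\ge N^2/5$. For part b, take $J=K$, so that $JM\ge NN_{\mathcal I}/4$. In both cases apply Theorem 1 and the concavity of $G$. For part c, take $J=K$ and apply Theorem 2 with $C=1/\gamma_0$. ∎

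**Remark 1.** Keep $\rho$ bounded away from $1/2$ from below, and fix a target recall in $(\alpha,1)$. By part a, any algorithm with ROMA's guarantee needs at least a constant times $1/G(N^{-2})$ inliers to reach the target. By (1), ROMA reaches it with a constant times $1/G(N^{-2})$ inliers. The constants do not depend on $n$ or $N$.

### D. Algorithm properties and guarantees for exact recovery

**Theorem 3.**

a) Algorithm 1 has OIP($\alpha$) on $\mathcal P_2$, for all $N$ and $n$.

b) Fix $\rho_0\in(0,1)$. If $N\to\infty$ with $\rho\ge\rho_0$ and $\kappa_2/\log N\to\infty$, then Algorithm 1 has ERP($\alpha+o(1)$) under every law in $\mathcal P_2$ with these parameters.

The proof is in Appendix C.

**Remark 2.** Suppose $\rho$ converges to $\bar\rho\in(0,1/2)$ and $N_{\mathcal I}=N^{a+o(1)}$. If $a>\bar\rho/(1-\bar\rho)$, Lemma 1b shows that Theorem 3b applies. If $a<\bar\rho/(1-\bar\rho)$, Corollary 1b shows that every algorithm with OIP($\alpha$) on $\mathcal P_2$ has asymptotically trivial recall. So the exponent of Algorithm 1 is optimal.

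### E. What does it cost to be parameter free?

Suppose that $r$ and $N_{\mathcal I}>r$ are known, and consider the following exhaustive rule. If exactly one $r$-dimensional subspace contains at least $N_{\mathcal I}$ points, and it contains exactly $N_{\mathcal I}$, output those points. Otherwise output nothing.

Under Assumption 2 this rule never keeps an outlier. In the independent model it is almost surely exact, because any $r+1$ points that include an outlier are almost surely linearly independent. So with known parameters, $r+1$ inliers suffice for OIP(0) together with full recall.

The proof of Corollary 1b compares only the inlier counts $N_{\mathcal I}$ and $N_{\mathcal I}-1$. For fixed $n$ and $r\le n/2$, an uncertainty of one in this count thus raises the number of inliers needed from $r+1$ to $N^{(r-1)/(n-r)+o(1)}$.

## V. Conclusion and future research

When outlier identification must be valid under pairwise independence, the minimum angle rule is optimal up to a constant factor for unrestricted inliers. Using the inlier model improves the exponent from $2\rho$ to $\rho/(1-\rho)$ and no further. Both exponents reach one at $\rho=1/2$, and beyond that value no algorithm with this guarantee tolerates a fixed fraction of outliers.

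Three questions remain. A factor $\log N$ in $\kappa_2$ separates Corollary 1b from Theorem 3b. We have not treated $\rho=1/2$, or $\rho>1/2$ with a vanishing outlier fraction. It would also be of interest to find the exponents when every $k$ points have the law of the independent model, for fixed $k\ge3$.

## Appendix A. Proofs of Lemmas 1 and 2

Let $s=\sin\phi$. The substitution $\sin\theta=se^{-x/(d-1)}$ gives
$$F_d(\phi)=\frac{c_d\,s^{d-1}}{d-1}\,I_d(s),\qquad I_d(s)=\int_0^\infty\frac{e^{-x}\,dx}{\sqrt{1-s^2e^{-2x/(d-1)}}}.\tag{6}$$
The integral $I_d(s)$ increases in $s$ and in $d$. The quantity under the root lies between $\cos^2\phi$ and $\cos^2\phi+2x/(d-1)$. By Jensen's inequality,
$$\Big(\cos^2\phi+\frac2{d-1}\Big)^{-1/2}\le I_d(s)\le\frac1{\cos\phi}.\tag{7}$$
We have $c_2=2/\pi$, and $c_d^2\ge c_{d-1}c_d=2(d-2)/\pi$ for $d\ge3$. So $c_d^2\ge(d-1)/\pi$ for all $d\ge2$, and
$$F_d(\phi)\ge\frac{s^{d-1}}{\sqrt{\pi\,(2+(d-1)\cos^2\phi)}}.\tag{8}$$

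*Proof of Lemma 1.* By (6), $F_d(\phi)/s^{d-1}$ increases to $1$ at $\phi=\pi/2$. This gives the first inequality in part a. It also gives $(d-1)\cos^2\phi\le2(d-1)\log(1/s)\le2\log(1/F_d(\phi))$, so (8) gives the second.

For part b, let $u=F_n(\phi)$. By part a, $G(u)\le s^{r-1}\le(u\omega(u))^\rho$ and $G(u)\omega(G(u))\ge s^{r-1}\ge u^\rho$. Since $G(u)\ge u$, we have $\omega(G(u))\le\omega(u)$, and part b follows.

In part c, the upper bound holds because the ratio of the densities is $a_d\sin^{d-r}\theta$, which is nondecreasing in $\theta$. The lower bound follows from (6) and $I_d\ge I_r$. ∎

*Proof of Lemma 2.* If $L(\phi)>\lambda$, then $\sin^{n-r}\phi<1/\lambda$. Part a follows from Lemma 1a, since $(r-1)/(n-r)=\rho/(1-\rho)$.

For part b, note that $(n-1)\cos^2\zeta\ge1$. Otherwise (8) would give $F_r(\zeta)\ge F_n(\zeta)\ge1/(2\sqrt{3\pi})>1/7$.

Put $a=(1-2\rho)(n-1)$, $v=\log(1/\sin\phi)$ and $v_0=\log(1/\sin\zeta)$. Concavity of $1-e^{-2v}$ gives $\cos\phi\ge\sqrt{v/v_0}\,\cos\zeta$ for $v\le v_0$. Hence
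$$\int_\zeta^{\pi/2}L^2dF_n=\frac{c_r^2}{c_n}\int_0^{v_0}\frac{e^{av}}{\cos\phi}\,dv\le\frac{2c_r^2\,e^{av_0}}{a\,c_n\cos\zeta}.$$
Here we used $\sqrt x\int_0^xe^tt^{-1/2}dt\le2e^x$, which follows by comparing power series. Bound $F_n(\zeta)$ from above and $F_r(\zeta)$ from below by (6) and (7). The powers of $\sin\zeta$ cancel, leaving
$$\frac{F_n(\zeta)}{F_r(\zeta)^2}\int_\zeta^{\pi/2}L^2dF_n\le\frac{2\rho^2}{1-2\rho}\Big(1+\frac2{(r-1)\cos^2\zeta}\Big)\le\frac{2\rho^2+4\rho}{1-2\rho}\le\frac3{1-2\rho}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Let $b=\rho_0/(1-\rho_0)>1$. Integrating the tail bound of Lemma 2a gives
$$\|L\|_2^2\le\frac b{b-1},\qquad\|L\,1_{L>\lambda}\|_2^2\le\frac b{b-1}\lambda^{1-b}\quad(\lambda\ge1).\tag{9}$$
Fix $\theta\in(1/b,1)$, and choose $\zeta$ with $L(\zeta)=\Lambda:=M^\theta$. Then $KF_r(\zeta)\le CM^{1-\theta b}\to0$. By Lemma 3, it suffices to show that $K|\int_\zeta^{\pi/2}\psi\,dF_r|\to0$ uniformly over certificates.

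Let $H$ be a constant and $h$ a function with $|h|\le H$. Apply Lemma 5 with $w=L\,1_{\phi>\zeta}-h$ and $\bar w=\min(L,\Lambda)+H$. We have $\|w\|_\infty=o(M)$, $\|w\|_2\le\|L-h\|_2+o(1)$, and
$$K\int\bar w^2dF_r\le CM(\Lambda+H)(\|L\|_2^2+H)=o(M^2).$$
Since $D=KM$,
$$K\Big|\int_\zeta^{\pi/2}\psi\,dF_r\Big|\le K\Big|\int\psi h\,dF_n\Big|+76\sqrt C\,\|L-h\|_2+o(1).\tag{10}$$
We show that $\|L-h\|_2$ can be made arbitrarily small while the first term on the right tends to zero. Passing to subsequences, we may assume that $(n,r)$ is constant or that $n\to\infty$. Put
$$S(\mathbf y)=\sum_j\psi(\phi(\mathbf y,\mathbf z_j)).$$
This function depends on $\mathbf Z$, has mean zero under $\sigma$, and satisfies $W=\sum_iS(\mathbf y_i)$.

**Case 1: $(n,r)$ is constant.** Let $\mathbf y^*$ be a fresh uniform point of $\mathcal U\cap\mathbb S^{n-1}$, and let $\mathbf y'$ be uniform in the cap of radius $\eta$ around $\mathbf y^*$. Write $1/H$ for the measure of this cap.

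Given $\mathbf z_j$ alone, $\mathbf y^*$ has density $L(\phi(\cdot,\mathbf z_j))$ with respect to $\sigma$. So $\mathbf y'$ has a density $h(\phi(\cdot,\mathbf z_j))\le H$, obtained by averaging over caps. Since $L\in L^2$, we have $\|L-h\|_2\to0$ as $\eta\to0$.

Given all of $\mathbf Z$, the density of $\mathbf y'$ is still at most $H$. Thus
$$K\Big|\int\psi h\,dF_n\Big|=|\mathbb ES(\mathbf y')|\le H\,\mathbb E\|S\|_1.$$
By Jensen's inequality and (5), $\sqrt M\,\mathbb E\|S\|_1\le2\sqrt2\,\mathbb E|W|\le12$. Let $M\to\infty$ and then $\eta\to0$ in (10).

**Case 2: $n\to\infty$.** Take $h=\min(L,H)$. By (9), $\|L-h\|_2$ is uniformly small for large $H$. Lemma 4 with a single outlier and Jensen's inequality give $\sqrt K\|\psi\|_1\le19\,\mathbb E\|S\|_1$. Hence
$$K\Big|\int\psi h\,dF_n\Big|\le19H\sqrt{CM}\;\mathbb E\|S\|_1.$$
It remains to show that $\sqrt M\,\mathbb E\|S\|_1\to0$.

Fix $\mathbf Z$, and define
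$$\Xi_{\mathbf R}=-\sum_iS(\mathbf R\mathbf y_i),\qquad V=\max_{\mathbf R\in O(n)}\Xi_{\mathbf R},\qquad v=\int V\,d\sigma^M.$$
The Haar average of $\Xi_{\mathbf R}$ is zero, so $V\ge0$. Applying (3) to the rotated inliers gives $V\le A(\mathbf Z)+B(\mathbf Y)-1$. Therefore $v\le A(\mathbf Z)$.

Let $g=\operatorname{sgn}S-\int\operatorname{sgn}S\,d\sigma$, so that $|g|\le2$ and $\|g\|_2\le1$. Fix $\tau>0$ and put $t=\tau/\sqrt M$, which is at most $1/2$ for large $M$. Under the law $\mu_{\mathbf R}$, let the $\mathbf y_i$ be i.i.d. with density $1-tg(\mathbf R\mathbf y)$. Then $\Xi_{\mathbf R}$ has mean $m=\tau\sqrt M\|S\|_1$, and
$$\mathbb E_{\mu_{\mathbf R}}|\Xi_{\mathbf R}-m|\le2\,\mathbb E_{\mu_{\mathbf R}}\Big|\sum\varepsilon_iS(\mathbf R\mathbf y_i)\Big|\le4\,\mathbb E_{\sigma^M}\Big|\sum\varepsilon_iS(\mathbf R\mathbf y_i)\Big|\le8\,\mathbb E_{\sigma^M}|\Xi_{\mathbf R}|\le16v.$$
The first and third steps are symmetrization. For the second, generate each uniform point by letting a fair coin choose between the densities $1\pm tg(\mathbf R\mathbf y)$. By Jensen's inequality we may drop the terms drawn from the plus density, and then replace each coin by its mean $1/2$. The last step holds because, under $\sigma^M$, $\Xi_{\mathbf R}$ is centered and its positive part is at most $V$.

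Let $\mu$ be the Haar mixture of the laws $\mu_{\mathbf R}$. Markov's inequality gives
$$\mu(V\ge m-32v)\ge\tfrac12,\qquad\sigma^M(V>8v)\le\tfrac18.\tag{11}$$

We now show that $\mu$ is close to $\sigma^M$. For Haar distributed $\mathbf R$, put $\xi=\int g(\mathbf y)g(\mathbf R\mathbf y)\,d\sigma$. Then $|\xi|\le1$ and $\mathbb E\xi=0$. Let $g_k$ be the component of $g$ in the spherical harmonics of degree $k\ge1$, a space of dimension $d_k\ge n$. Schur orthogonality gives $\mathbb E\xi^2=\sum_k\|g_k\|_2^4/d_k\le1/n$. Thus
$$\chi^2(\mu\,\|\,\sigma^M)=\mathbb E(1+t^2\xi)^M-1\le\mathbb Ee^{\tau^2\xi}-1\le e^{\tau^2}/n.$$
For large $n$, the total variation distance between $\mu$ and $\sigma^M$ is at most $1/4$. Then (11) forces $m\le40v$. Averaging over $\mathbf Z$ gives $\sqrt M\,\mathbb E\|S\|_1\le40/\tau$. As $\tau$ is arbitrary, the proof is complete. ∎

## Appendix C. Proof of Theorem 3

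We need a connectivity bound that is uniform in the dimension. Hu [17] proved the sharp threshold for all $r\ge3$. The following cruder bound is enough here, and we prove it to keep the paper self-contained.

**Lemma 6.** Take $K\ge2$ i.i.d. uniform points on $\mathbb S^{r-1}$, and join two of them when their acute angle is at most $\zeta\le\pi/2$. The graph is disconnected with probability at most $K^2e^{-(K-1)F_r(\zeta)/8}$.

*Proof.* It suffices to treat the subgraph that joins points at geodesic distance at most $\zeta$. Let $v(\theta)$ be the measure of a cap of radius $\theta$, and $q=v(\zeta)=F_r(\zeta)/2$. Choose $\zeta'$ with $v(\zeta')=q/2$, and put $\eta=\zeta-\zeta'$. The derivative of $v$ is symmetric about $\pi/2$ and unimodal, so $v(\theta+\eta)-v(\theta)\ge q/2$ for $\zeta'\le\theta\le\pi-\zeta$.

Add the points one at a time. After $t$ points, let $b_t$ be the number of components, and $u_t$ the measure left uncovered by the caps of radius $\zeta'$. Then $\mathbb Eu_t=(1-q/2)^t$.

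Suppose $b_t\ge2$, and fix a component. Let $E_1$ be the union of the $\zeta'$-caps around its points, and $E_2$ the union around all other points. Their measures sum to at least $1-u_t$. Write the measure of $E_1$ as $v(\theta)$, so that $\theta\ge\zeta'$. By Lévy's isoperimetric inequality [18], the $\eta$-neighbourhood of $E_1$ has measure at least $v(\min(\theta+\eta,\pi))$.

If $\theta\le\pi-\zeta$, this is at least $v(\theta)+q/2$. Otherwise it is at least $1-q/2$, while the $\eta$-neighbourhood of $E_2$ has measure at least $q$. In both cases the two neighbourhoods intersect in measure at least $q/2-u_t$. A new point in the intersection joins the fixed component to another one.

A new point adjacent to $a\ge2$ components lowers $b_t$ by $a-1\ge a/2$. A new point is isolated with probability at most $u_t$. Summing over the components gives, for $t<K$,
$$\mathbb E(b_{t+1}-1)\le(1-q/4)\,\mathbb E(b_t-1)+K(1-q/2)^t.$$
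Since $b_1=1$, we obtain $\mathbb E(b_K-1)\le K^2(1-q/4)^{K-1}$, and the lemma follows. ∎

*Proof of Theorem 3a.* Write $K=N_{\mathcal I}$. If $K\le1$, every pair contains an outlier, so there is no seed with probability at least $1-\alpha/4$. Assume $K\ge2$.

The angles between inliers have law $F_r$. They are pairwise independent, as one sees by conditioning on $\mathcal U$ and on any shared point. Let $m'$ count the inlier pairs with angle at most $\zeta_0$. It has mean $\bar m=\binom K2F_r(\zeta_0)$ and variance at most $\bar m$. Each of the following events has probability at most $\alpha/4$:

1. A pair containing an outlier has $\phi_{ij}\le\zeta_0$.
2. An inlier and an outlier have $F_n(\phi_{ij})\le\alpha/(4NK)$.
3. A pair of inliers has $\binom K2F_r(\phi_{ij})<\alpha/4$.
4. $\bar m>2m'+16/\alpha$.

The first three are union bounds. The fourth requires $\bar m>16/\alpha$ and $m'<\bar m/2$, and Chebyshev's inequality applies.

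Let $\mathcal E$ be the event that none of the four occurs. On $\mathcal E$, all seeds are inliers and $m_0=m'$. If there is a seed, then $\phi_*$ is an angle between inliers, so $(K,r)$ is feasible and $\hat K\ge K$. No edge of Step 3 then joins an inlier to an outlier. Hence $\hat{\mathcal I}\subseteq\mathcal I$ on $\mathcal E$. ∎

*Proof of Theorem 3b.* By Lemma 1b, the hypothesis gives $K\ge N^{\rho/(1-\rho)}$ for large $N$, and then $\bar m\ge N^{2\rho_0^2-o(1)}\to\infty$.

Fix $H>1$. The number of inlier pairs with $\binom K2F_r(\phi_{ij})\le H$ has mean $H$ and variance at most $H$. Apply Chebyshev's inequality to this count and to $m'$. With probability at least $1-\alpha-1/H-o(1)$, the event $\mathcal E$ holds together with
$$1\le m_0\le2\bar m,\qquad\binom K2F_r(\phi_*)\le H.\tag{12}$$
We show that on this event $\hat K\le C_2K$, for a constant $C_2\ge1$ that depends only on $\alpha$, $\rho_0$ and $H$.

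By Lemma 1a and (12), $\sin^{r-1}\phi_*\le K^{-2+o(1)}$. So $\sin^{n-1}\phi_*\le N^{-(2-o(1))/(1-\rho_0)}$. Lemma 1a also gives $\sin^{n-1}\zeta_0\ge\alpha/(2N^2)$. Since $1/(1-\rho_0)>1+\rho_0$, for large $N$ we have
$$\sin\phi_*\le(\sin\zeta_0)^{1+\rho_0}.\tag{13}$$

Let $(k,d)$ be feasible with $k>K$, and put $\lambda=\binom k2/\binom K2\ge(k/K)^2$. For large $N$, (2) and (12) give
$$\lambda\,\frac{F_d(\zeta_0)}{F_r(\zeta_0)}\le5,\qquad\lambda\,\frac{F_d(\phi_*)}{F_r(\phi_*)}\ge\frac\alpha{4H}.$$
If $d\le r$, the first inequality gives $\lambda\le5$. If $d>r$, put $x=\sin^{d-r}\zeta_0$. Lemma 1c and (13) give
$$\lambda a_dx\le\frac5{\rho_0},\qquad\lambda a_dx^{1+\rho_0}\ge\frac\alpha{4H}.$$
Dividing, $x^{\rho_0}\ge\alpha\rho_0/(20H)$. Since $a_d\ge1$, it follows that $\lambda\le(5/\rho_0)\,(20H/(\alpha\rho_0))^{1/\rho_0}$. This proves $\hat K\le C_2K$.

The graph of Step 3 therefore contains every inlier pair whose angle is at most the deterministic value $\zeta=F_n^{-1}(\alpha/(4C_2NK))$. By concavity of $G$, we have $KF_r(\zeta)\ge\alpha\kappa_2/(4C_2)$. By Lemma 6, these pairs connect all the inliers with probability $1-o(1)$.

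There is a seed by (12), and no outlier is kept on $\mathcal E$. So $\hat{\mathcal I}=\mathcal I$ with probability at least $1-\alpha-1/H-o(1)$. As $H$ is arbitrary, the theorem follows. ∎
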